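\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Pzero}{\mathbb P_0}
\newcommand{\Pone}{\mathbb P_1}
\newcommand{\Ezero}{\mathbb E_0}
\newcommand{\Eone}{\mathbb E_1}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\LARGE\bfseries Certified Alpha Capacity with a Random Lifetime:\par}
\vspace{0.4em}
{\Large\scshape Sharp Lower Bounds for Exogenous Signals\par}
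\vspace{0.8em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A trading signal whose lifetime information is known, and exceeds the certification frontier by $\eps$, retains capacity of order $1/\log(1/\eps)$. We determine how much of this law survives when returns stay Gaussian but the signal is random, observed and independent of the return noise. Let $\eps$ be the gap between attainable and required power, and put $L=\log(1/\eps)$. For every lifetime with finite mean, capacity is at least $\eps\exp\{(1-o(1))L\log\log L/\log L\}$ as $\eps\downarrow0$. Along some sequence it is at least $\sqrt\eps\exp\{(\frac12\log2-o(1))L/\log L\}$. Each constant is attained by a lifetime that is deterministic with probability arbitrarily close to one. Square-root noise of any size $\nu>0$ in exponential decay replaces the logarithmic law by a power law, whose exponent tends to the extreme value $1/2$ as $\nu\downarrow0$. When $\nu$ and $\eps$ vanish together, the deterministic asymptotic survives exactly when $\nu L\to0$.
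\end{abstract}

\section{Introduction}

A researcher validating a trading signal rarely knows how much evidence it has left to give. An edge that looks exhausted can recover, and the returns seen during the recovery can overturn a verdict that seemed settled. Early deployment thus faces two uncertainties: the noise in the remaining returns, and the amount of information they will carry.

Bonacorsi \cite{bonacorsi} quantifies the first. Certified Alpha Capacity is the largest expected information left at deployment among rules with prescribed size and power. When lifetime information is deterministic and lies $\eps$ above the minimum needed, the capacity is asymptotic to $\mathcal K_{\alpha,\beta}/\log(1/\eps)$ \cite[Theorem 3.2]{bonacorsi}. A tiny surplus is then worth a great deal. The model in that paper also admits a random information clock. For that case it gives feasibility bounds and a benchmark rule, but no estimate of near-critical capacity.

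The question belongs to the theory of curtailed tests. Eisenberg and Ghosh \cite{eisenberg} stop a test once its outcome is determined, and Lan, Simon and Halperin \cite{lan} stop once a reversal is unlikely. The one-sided Gaussian fixed-sample test cannot be shortened for free \cite{brown,clerico}. Random deadlines have been studied through Bayesian optimal stopping at fixed costs \cite{frazier,ekstrom,campbell}. For a general random clock, we know of no earlier lower bound on the saving at power loss $\eps$ beyond the order $\eps$ given by randomization.

We find the best possible bounds over all \emph{exogenous} signals, meaning observed signals independent of the return noise, whose lifetime information has finite mean. Write $C(\eps)$ for the capacity at power slack $\eps$, and $L=\log(1/\eps)$. Our central results are
\[
\min_{\text{lifetimes}}\ \limsup_{\eps\downarrow0}\frac{\log\big(C(\eps)/\sqrt\eps\big)}{L/\log L}=\frac{\log2}{2},
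\qquad
\min_{\text{lifetimes}}\ \liminf_{\eps\downarrow0}\frac{\log\big(C(\eps)/\eps\big)}{L\log\log L/\log L}=1
\]
(Theorems~\ref{thm:sqrt} and~\ref{thm:floor}). Randomness can therefore hold capacity below $\eps^{1/2-o(1)}$ for all small $\eps$, but can never make it $O(\sqrt\eps)$. Along a sequence it can push capacity down to $\eps^{1-o(1)}$, although $C(\eps)/\eps$ always diverges.

The collapse also occurs in a standard diffusion model. If the squared Sharpe ratio decays exponentially with square-root noise of size $\nu$, capacity has exact order $\eps^{\gamma_\nu}L^{3\gamma_\nu-3/2}$, where $\gamma_\nu=\frac12(1-\nu/\sqrt{4+\nu^2})$ (Theorem~\ref{thm:noisy}). In the joint small-noise limit we compute the sharp constant as a function of $\nu L$ (Theorem~\ref{thm:cross}). At size $0.05$ and power $0.90$, it falls from $11.15$ at $\nu L=0$ to about $2.8$ at $\nu L=6$. In the entry model of \cite{bonacorsi}, under its regularity assumptions, noisy decay slows the approach to the frontier from exponential to polynomial (Corollary~\ref{cor:eq}).

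\section{Model}

\subsection{Exogenous signals in information time}

As in \cite{bonacorsi}, returns have volatility $\sigma$, with drift $\theta_tX_t$ under $\Pone$ and zero drift under $\Pzero$. The process $\theta X$, its death time and any side information are observed as they unfold. They have the same law under both hypotheses and are independent of the return noise. On the clock $\sigma^{-2}\int_0^t\theta_u^2X_u^2\,du$ this gives the following experiment, which we take as our definition.

A \emph{lifetime} is a filtration $(\mathcal H_s)$ together with a stopping time $H>0$ satisfying $\EE H<\infty$. The filtration describes what is learned about $H$ over time. The laws $\Pone$, $\Pzero$ and an auxiliary law $\QQ$ agree on $\mathcal H_\infty$. Under them, the log likelihood $Z$ is a Brownian motion from zero, independent of $\mathcal H_\infty$, with drift $1/2$, $-1/2$ and $0$ respectively. Put $B_s=Z_s-s/2$. The observer has the right-continuous filtration $(\mathcal G_s)$ generated by $(\mathcal H_s)$ and $Z$, and may randomize independently. On the $\sigma$-field generated by $\mathcal H_\infty$ and the path up to $H$,
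\begin{equation}\label{eq:rn}
\frac{d\Pone}{d\QQ}=e^{Z_H/2-H/8},\qquad \frac{d\Pzero}{d\QQ}=e^{-Z_H/2-H/8}.
\end{equation}
The lifetime is \emph{predictable} if there are stopping times $H_n<H$ increasing to $H$.

We write $\varphi$, $\Phi$ and $\bar\Phi$ for the standard normal density, distribution function and tail, and $z_u=\Phi^{-1}(u)$. We often use $\varphi(w+1)\le\bar\Phi(w)\le e^{-w^2/2}$ for $w\ge0$. Throughout, $L=\log(1/\eps)$. The letter $\kappa$ denotes positive constants that may change between occurrences but do not depend on $\eps$ or on the rule.

\subsection{Frontier and capacity}

Fix $\alpha\in(0,1)$. Define $c$ and $\pi_\alpha$ by
\[
\alpha=\EE\,\bar\Phi\Big(\frac{c+H/2}{\sqrt H}\Big),\qquad
\pi_\alpha=\EE\,\bar\Phi\Big(\frac{c-H/2}{\sqrt H}\Big).
\]
The Neyman--Pearson test $\delta^{\rm NP}=\mathbf 1_{\{Z_H>c\}}$ has size $\alpha$ and the maximal power $\pi_\alpha$. This frontier depends only on the law of $H$.

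A rule is a stopping time $S\le H$ with a $\mathcal G_S$-measurable decision $\delta\in\{0,1\}$. We set $S=H$ when $\delta=0$, so stopping early means deploying. The rule is \emph{feasible} at slack $\eps\in(0,1)$ if $\Ezero\delta\le\alpha$ and $\Eone\delta\ge\pi_\alpha-\eps$. The capacity is
\[
C(\eps)=\sup\{\Eone(H-S):(S,\delta)\text{ feasible at slack }\eps\}.
\]
It is nondecreasing, and mixing rules shows that it is concave.

For any stopping time $\tau\le\infty$, define its gain and its reversal probability by
\[
G(\tau)=\Eone(H-\tau)_+,\qquad D(\tau)=\Pzero(\tau<H,\ Z_H\le c).
\]
Part (a) below is a form of stochastic curtailment \cite{lan}. Part (b) is the Neyman--Pearson deficit argument of \cite[Appendix E]{bonacorsi}.

\begin{lemma}[Gain against reversal]\label{lem:basic}
\textup{(a)} For every $\tau$, $C(\eps)\ge G(\tau)\min\{1-\eps,\ \alpha\eps/D(\tau)\}$.

\textup{(b)} Every feasible rule satisfies $\Eone[(e^{c-Z_H}-1)_+;S<H]\le\eps$. In particular, $\Pone(S<H,\ Z_H\le c-x)\le\eps/x$ for $x>0$.
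\end{lemma}

\begin{proof}
Let $p$ be the minimum in (a). With probability $\eps$, never deploy. With probability $p$, deploy at $\tau$ if $\tau<H$, and use $\delta^{\rm NP}$ at $H$ if not. With the remaining probability, use $\delta^{\rm NP}$. The size is $(1-\eps)\alpha+pD(\tau)\le\alpha$, the power is at least $(1-\eps)\pi_\alpha$, and the reward is $pG(\tau)$.

For (b), use \eqref{eq:rn} to write
\begin{equation}\label{eq:deficit}
\Eone[(1-e^{c-Z_H})(\delta^{\rm NP}-\delta)]=\pi_\alpha-\Eone\delta-e^c(\alpha-\Ezero\delta)\le\eps.
\end{equation}
The integrand is nonnegative, and it equals $(e^{c-Z_H}-1)_+$ when $\delta=1$.
\end{proof}

In \cite{bonacorsi}, distance from the frontier is measured in information. To match that convention, multiply the edge by $\sqrt{1+\eps}$, which multiplies the clock by $1+\eps$. Let $\widetilde C(\eps)$ be the capacity of this stronger signal at size $\alpha$ and the original power $\pi_\alpha$.

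\begin{proposition}[Information surplus and power slack]\label{prop:surplus}
If $\EE H^{3/2}<\infty$, then $\widetilde C(\eps)\sim C(\kappa_H\eps)$ as $\eps\downarrow0$, where $\kappa_H=\frac12\Eone[B_H\delta^{\rm NP}]>0$.
\end{proposition}

The proof is in Appendix~\ref{app:conv}. Under this moment condition, Theorems~\ref{thm:sqrt}, \ref{thm:floor} and~\ref{thm:noisy} hold unchanged for $\widetilde C$. The same appendix shows that, for a predictable lifetime, forbidding deployment at $S=H$ does not change $C$. The extremal lifetimes and the diffusion model below are all predictable.

\section{Reliable certification under a random lifetime}

\subsection{The square-root barrier}

\begin{theorem}[Sharp square-root barrier]\label{thm:sqrt}
For every lifetime and every $\alpha\in(0,1)$,
\[
\limsup_{\eps\downarrow0}\ \frac{\log L}{L}\,\log\frac{C(\eps)}{\sqrt\eps}\ \ge\ \frac{\log2}{2}.
\]
For every $A>0$ and $\eta\in(0,1)$, equality holds, for all $\alpha$, for a predictable lifetime with $\PP(H=A)\ge1-\eta$ and all exponential moments finite.
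\end{theorem}

The square root has a simple source. A rule that deploys at a high threshold is rewarded when the evidence makes one long journey. It is reversed only when the evidence makes two.

\begin{proof}
Let $T(x)=\Pone(Z_H\ge x)>0$. For $b>\max(0,c)$, let $\tau_b$ be the first time $Z$ reaches $b$. Conditionally on $H$, the reflection principle gives, for $g\ge0$,
\[
\EE_\QQ[g(Z_H,H);\tau_b<H,\ Z_H<b]=\EE_\QQ[g(2b-Z_H,H);Z_H>b].
\]
The same symmetry underlies the hedging of barrier options under independent volatility \cite{carrlee}. Wald's identity gives $G(\tau_b)=2\Eone[Z_H-b;\tau_b<H]$. Inserting the densities \eqref{eq:rn}, we obtain
\begin{equation}\label{eq:reflect}
D(\tau_b)=e^{-b}\,T(2b-c),\qquad
G(\tau_b)=2\Eone\big[(Z_H-b)(1-e^{b-Z_H});Z_H>b\big]\ge T(b+1).
\end{equation}

Put $f_n=-\log T(c+2+2^n)$ and $L_n=f_{n+1}+2^n$. For large $n$, the threshold $b=c+1+2^n$ has gain at least $e^{-f_n}$ and reversal probability $e^{-c-1-L_n}$. Lemma~\ref{lem:basic}(a) gives
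\[
C(e^{-L_n})\ge\kappa e^{-f_n}.
\]
We claim that $2f_n<(1-1/n)L_n$ for infinitely many $n$. Otherwise $(1-1/n)L_n\le2f_n=2L_{n-1}-2^n$ for all large $n$. Dividing by $(n-1)2^n$,
\[
\frac{L_n}{n2^n}\le\frac{L_{n-1}}{(n-1)2^{n-1}}-\frac1{n-1}.
\]
The harmonic series diverges, so this contradicts $L_n>0$.

Since $L_n\ge2^n$, we have $1/n\ge\log2/\log L_n$. Along the indices in the claim,
\[
\log C(e^{-L_n})\ge-\frac{L_n}2+\frac{\log2}{2}\,\frac{L_n}{\log L_n}-O(1).
\]
This proves the inequality. The extremal lifetime is constructed in Appendix~\ref{app:ex1}.
\end{proof}

\subsection{A lower bound at every small slack}

Theorem~\ref{thm:sqrt} supplies a sequence of good values of $\eps$. Between them, capacity can be much smaller.

\begin{theorem}[Sharp floor]\label{thm:floor}
For every lifetime and every $\alpha\in(0,1)$,
\[
\liminf_{\eps\downarrow0}\ \frac{\log L}{L\log\log L}\,\log\frac{C(\eps)}{\eps}\ \ge\ 1.
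\]
A randomized rule with one interim look at a deterministic information time achieves this bound. For every $A>0$ and $\eta\in(0,1)$, equality holds, for all $\alpha$, for a predictable lifetime with $\PP(H=A)\ge1-\eta$ and all exponential moments finite.
\end{theorem}

The rule searches a geometric grid for a steep drop in the survival function and looks just before it. If there is no such drop, very long lifetimes are likely enough for a late look to work.

\begin{proof}
Fix $\theta\in(0,1)$, take $\eps$ small, and set
\[
R=\theta\,\frac{L\log\log L}{\log L},\qquad \rho=\frac{\log L}{(\log\log L)^2}.
\]
Write $\bar F(t)=\PP(H>t)$ and fix $t_0>0$ with $\bar F(t_0)\ge1/2$. Let $t_j=t_0\rho^j$ and $n=\max\{j:t_j\le R\}$. Then $nR\le(\theta+o(1))L$ and $\rho R=o(L)$.

Let $j$ be the first index in $\{0,\dots,n-1\}$ with $\bar F(t_{j+1})<e^{-R}\bar F(t_j)$, or $j=n$ if there is none. Put $t=t_j/2$. Since $t\ge t_{j-1}$ when $j\ge1$, and $\bar F(t_0)\ge1/2$,
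\[
\bar F(t_j)\ge\tfrac12e^{-nR},\qquad \bar F(t)\le e^R\bar F(t_j).
\]
Let $x=|c|+3\sqrt{Rt_{j+1}}$. Set $\tau=t$ if $Z_t\ge x$, and $\tau=\infty$ otherwise. Because $x^2/t=O(\rho R)$, the probability $w=\Pone(Z_t\ge x)$ is $e^{-o(L)}$. By independence,
\begin{equation}\label{eq:gainfloor}
G(\tau)\ge\tfrac12t_0\,w\bar F(t_j)\ge\eps^{\theta+o(1)}.
\end{equation}

To bound reversal, note that $\Pzero(Z_t\ge x)\le e^{-x}w$. If $j=n$, then $x\ge3R$, so
\[
D(\tau)\le e^{-3R}w\bar F(t)\le e^{-2R}w\bar F(t_j).
\]
Suppose $j<n$, so that $t_{j+1}\le\sqrt{Rt_{j+1}}$. On $\{t<H\le t_{j+1}\}$, a reversal requires the centered increment of $Z$ over $[t,H]$ to be at most $-2\sqrt{Rt_{j+1}}$. This has conditional probability at most $e^{-2R}$. Hence
\[
D(\tau)\le w\big[e^{-2R}\bar F(t)+\bar F(t_{j+1})\big]\le2e^{-R}w\bar F(t_j).
\]
In both cases $G(\tau)/D(\tau)\ge t_0e^R/4$. Lemma~\ref{lem:basic}(a) and \eqref{eq:gainfloor} give $C(\eps)\ge\kappa\eps e^R$ for all small $\eps$. Let $\theta\uparrow1$. The extremal lifetime is constructed in Appendix~\ref{app:ex2}.
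\end{proof}

\begin{remark}[Exogeneity cannot be dropped]\label{rem:endo}
Let $H$ be the exit time of $Z$ from a bounded interval around zero. Let $\alpha$ and $\pi_\alpha$ be the probabilities of the upper exit under $\Pzero$ and $\Pone$. With $\operatorname{kl}$ the binary relative entropy, $\Eone H=2\operatorname{kl}(\pi_\alpha,\alpha)$. Wald's bound \cite{wald} gives $\Eone S\ge2\operatorname{kl}(\pi_\alpha-\eps,\alpha)$ for small $\eps$, so $C(\eps)=O(\eps)$.
\end{remark}

\subsection{The best case}

With a second moment, the inverse-logarithmic order is the top of the range.

\begin{proposition}[Inverse-logarithmic ceiling]\label{prop:ceiling}
If $\EE H^2<\infty$, then $C(\eps)=O(1/L)$. If also $H$ is known at time zero, then $C(\eps)\asymp1/L$.
\end{proposition}

\begin{proof}
For a feasible rule, put $u=H-S$ and, when $u>0$, $w=(Z_S-c+1+u/2)/\sqrt u$. Given $\mathcal G_S$ and $\mathcal H_\infty$, the event $\{Z_H\le c-1\}$ has $\Pone$-probability $\bar\Phi(w)$. Lemma~\ref{lem:basic}(b) gives
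\[
\Pone(u>0,\ w\le\sqrt L)\le\eps/\bar\Phi(\sqrt L)=\eps^{1/2+o(1)}.
\]
By Cauchy--Schwarz, this event contributes $o(1/L)$ to the reward. Elsewhere $Lu\le(\sup_{s\le H}|Z_s|+|c|+1+H/2)^2$, which is integrable.

If $H$ is known, take $u=1/(4L)$. Let $\tau=H-u$ when $H>u$ and $Z_{H-u}\ge c+1$, and $\tau=\infty$ otherwise. Then $D(\tau)\le e^{-(2-o(1))L}$ and $G(\tau)\sim u\,\Pone(Z_H\ge c+1)$. Apply Lemma~\ref{lem:basic}(a).
\end{proof}

\section{Exponential decay with noise}\label{sec:noisy}

In the zero-hurdle exponential model of \cite[Section 5.1]{bonacorsi}, the squared instantaneous Sharpe ratio solves $dV_t=-2\lambda V_t\,dt$. We add noise that leaves its mean path unchanged:
\[
dV_t=-2\lambda V_t\,dt+2\lambda\nu\sqrt{V_t}\,dW'_t .
\]
Here $W'$ is a Brownian motion independent of the return noise, $V$ is observed, and the signal dies when $V$ reaches zero. In information time, $U=V/(2\lambda)$ becomes
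\[
U_s=A-s+\nu W_s,\qquad H=\inf\{s:U_s=0\},\qquad A=V_0/(2\lambda),
\]
for a Brownian motion $W$ that generates $(\mathcal H_s)$. Thus $\EE H=A$ and $\operatorname{Var}H=\nu^2A$. For $S\le H$, the expected remaining information is $\Eone[H-S\mid\mathcal G_S]=U_S$. Write $C_\nu$ for the capacity.

\subsection{A power law at every noise level}

\begin{theorem}[Exact order under noisy decay]\label{thm:noisy}
For fixed $A,\nu>0$ and $\alpha\in(0,1)$, as $\eps\downarrow0$,
\[
C_\nu(\eps)\asymp\eps^{\gamma_\nu}L^{3\gamma_\nu-3/2},\qquad
\gamma_\nu=\frac12\Big(1-\frac{\nu}{\sqrt{4+\nu^2}}\Big).
\]
\end{theorem}

Every exponent in $(0,1/2)$ occurs, and Theorem~\ref{thm:sqrt} excludes exponents above $1/2$ for any lifetime. The perturbation is singular: the exponent is zero without noise, yet tends to $1/2$ as $\nu\downarrow0$. If the same $H$ were revealed at time zero, the frontier would not move, but Proposition~\ref{prop:ceiling} would restore the order $1/L$.

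\subsection{How much noise the logarithmic law tolerates}

Assume $\alpha<1-\beta<1$. Put $z=z_{1-\beta}$ and take $A=(z_{1-\alpha}+z)^2$, the deterministic frontier for power $1-\beta$. For $\xi\sim N(\sqrt A\,z,A)$ and $r\ge0$, define
\[
\mathcal K(r)=\tfrac12\EE(\xi_+^2-r^2)_+
=\frac A2\Big[(1+z^2-\bar r^2)\Phi(z-\bar r)+(z+\bar r)\varphi(z-\bar r)\Big],\qquad \bar r=\frac r{\sqrt A},
\]
with $\mathcal K(\infty)=0$.

\begin{theorem}[Sharp crossover]\label{thm:cross}
If $\nu\downarrow0$ and $\eps\downarrow0$ with $\nu L\to r\in[0,\infty]$, then $L\,C_\nu(\eps)\to\mathcal K(r)$.
\end{theorem}

The function $\mathcal K$ is strictly decreasing, and $\mathcal K(0)$ is the constant $\mathcal K_{\alpha,\beta}$ of \cite{bonacorsi}. In the joint limit, therefore, $C_\nu(\eps)\sim\mathcal K_{\alpha,\beta}/L$ if and only if $\nu L\to0$. The variable $\xi$ is the terminal likelihood margin. A margin below $\nu L$ earns nothing at this order, because a recovery of the edge can erase it too easily. For $\alpha=0.05$ and $\beta=0.10$, the rounded values are:
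\begin{center}
\begin{tabular}{@{}lrrrr@{}}
\toprule
$r$ & 0 & 3 & 6 & 9\\
\midrule
$\mathcal K(r)$ & 11.15 & 7.9 & 2.8 & 0.43\\
\bottomrule
\end{tabular}
\end{center}
Appendix~\ref{app:noisy} proves both theorems.

\section{Market equilibrium with a random lifetime}

We use the entry model of \cite[Section 8]{bonacorsi}. Research intensity $x$ multiplies the whole information clock by $1+\eps(x)$, where $\eps(\cdot)$ is continuous, strictly decreasing and zero at some $x_*>0$. Running the signal faster in calendar time rescales the clock in this way. With value $v_{\rm KL}$ per nat and research cost $\psi$, the zero-profit condition is
\[
\tfrac12v_{\rm KL}\,\widetilde C(\eps_\psi)=\psi x_\psi,\qquad \eps_\psi=\eps(x_\psi).
\]
Assume, as in that model, that the value is continuous, zero up to the frontier and increasing above it. By \cite[Theorem 8.1]{bonacorsi}, the positive equilibrium is then unique and $x_\psi\uparrow x_*$ as $\psi\downarrow0$. For a deterministic lifetime, $\log(1/\eps_\psi)\asymp1/\psi$ \cite[Corollary 8.2]{bonacorsi}.

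\begin{corollary}[The equilibrium gap]\label{cor:eq}
Under these assumptions, every lifetime with $\EE H^{3/2}<\infty$ has $\liminf_{\psi\downarrow0}\eps_\psi/\psi^2=0$. The exponent $2$ is optimal, since the extremal lifetime of Theorem~\ref{thm:sqrt} has $\eps_\psi\ge\psi^{2+o(1)}$. Under noisy decay, $\eps_\psi=\psi^{1/\gamma_\nu+o(1)}$.
\end{corollary}

\begin{proof}
The zero-profit condition gives $\widetilde C(\eps_\psi)\asymp\psi$. It also shows that every small $\eps>0$ equals $\eps_\psi$ for some $\psi$, which tends to zero with $\eps$. Apply Proposition~\ref{prop:surplus} with Theorems~\ref{thm:sqrt} and~\ref{thm:noisy}.
\end{proof}

\section{Discussion}

The law of lifetime information decides whether a contract is feasible. The value left near the frontier also depends on when that information is learned. The inverse-logarithmic law draws on a final period in which the observer knows that little evidence remains. A small chance of recovery removes that knowledge, even if death itself is predictable.

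The results have definite limits. They concern two simple hypotheses, and the reward is residual information. The bounds are asymptotic for each fixed lifetime, and we claim no uniformity over lifetimes. Remark~\ref{rem:endo} shows that they can fail when death depends on returns. If death is unpredictable and deployment at death is forbidden, the frontier itself can move; that problem, raised in \cite[Appendix D]{bonacorsi}, is not treated here.

\section{Conclusion}

For exogenous signals with finite mean lifetime information, early stopping always turns a small slack into a superlinear saving. Theorems~\ref{thm:sqrt} and~\ref{thm:floor} give the sharp size of this guarantee. Any stronger law needs further assumptions on the lifetime or on how it is revealed.

\appendix

\section{Extremal lifetimes}

\subsection{An upper bound over all rules}

Let $0=h_0<h_1<h_2<\cdots\to\infty$, and let $H=h_j$ with probability $p_j>0$ for $j\ge1$. Put $m_j=\EE[H;H\ge h_j]$. If $H>h_j$, this fact is announced at an independent uniform time in $(h_{j-1},h_j)$. Nothing else is revealed. Death occurs at the first $h_j$ that has no announcement, so $H$ is predictable. In calendar time, one may take a signal of unit Sharpe ratio that changes sign at each announcement.

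\begin{lemma}\label{lem:converse}
For such a lifetime, choose $n\ge1$, numbers $v_j\ge0$ and indices $k_j>j$ for $j\le n$. Then
\[
C(\eps)\le m_{n+1}+\sum_{j\le n}m_je^{-v_j}+\eps\max_{j\le n}\frac{m_j}{p_{k_j}\bar\Phi(w_j)},
\qquad
w_j=\frac{\sqrt{2h_jv_j}+h_{k_j}/2+|c|+1}{\sqrt{h_{k_j}-h_j}}.
\]
\end{lemma}

\begin{proof}
Let $s\in[h_{j-1},h_j)$ and suppose $H>s$. If the $j$th announcement has been made, the conditional masses of $H$ are proportional to $p_k$ for $k>j$. If not, they are proportional to $p_j$ at $h_j$ and to $\omega p_k$ at $h_k$ for $k>j$, where $\omega=(h_j-s)/(h_j-h_{j-1})$. Since $h_j-s\le\omega h_j$, in both cases
\begin{equation}\label{eq:revive}
\EE[H-s\mid\mathcal H_s]\le\frac{m_j}{p_k}\,\PP(H=h_k\mid\mathcal H_s),\qquad k>j.
\end{equation}
By independence, $(\mathcal H_s)$-martingales are $(\mathcal G_s)$-martingales. Optional stopping therefore extends \eqref{eq:revive} to a stopping time $S$, with conditioning on $\mathcal G_S$.

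For a feasible rule, define the disjoint events
\[
E_j=\big\{h_{j-1}\le S<h_j,\ S<H,\ B_S\le\sqrt{2h_jv_j}\big\},\qquad j\le n.
\]
Suppose $S<H$ and none of them occurs. Then either $H\ge h_{n+1}$, or for some $j\le n$ both $H\ge h_j$ and $\sup_{s\le h_j}B_s>\sqrt{2h_jv_j}$. The last event has $\Pone$-probability at most $e^{-v_j}$ and is independent of $H$. These cases contribute at most the first two terms of the bound.

Write $k=k_j$. By \eqref{eq:revive}, $\Eone[H-S;E_j]\le(m_j/p_k)\Pone(E_j,H=h_k)$. On $E_j\cap\{H=h_k\}$, given $\mathcal G_S$ and $\mathcal H_\infty$, the increment $B_H-B_S$ is centered Gaussian with variance at least $h_k-h_j$. Hence
\[
\bar\Phi(w_j)\,\Pone(E_j,H=h_k)\le\Pone(E_j,Z_H\le c-1).
\]
The right sides sum to at most $\eps$, by Lemma~\ref{lem:basic}(b).
\end{proof}

\subsection{Attaining the square-root barrier}\label{app:ex1}

Take $h_j=jA$ and
\[
\ell(j)=j\log^2(j+15)\log\log(j+15),\qquad p_j=\eta e^{-\ell(j)}\quad(j\ge2),
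\]
with the remaining mass at $A$. Since $\ell(1)\ge1$ and $\ell(j+1)-\ell(j)\ge1$, we have $p_1\ge1-\eta$ and $m_j=O(je^{-\ell(j)})$. All exponential moments are finite.

Set
\[
K=\frac L2-\frac{\log2}2\,\frac L{\log L},\qquad n=\max\{j:\ell(j)\le K\},\qquad v_j=K-\ell(j).
\]
Then $n\sim K/(\log^2K\log\log K)$, so $\sqrt{nK}=o(K/\log K)$. The first two terms in Lemma~\ref{lem:converse} are $O(K^2e^{-K})$.

For $k=k_j\in[3j/2,2j]$ we have $w_j=\sqrt{2jv_j/(k-j)}+O(\sqrt j)$. Thus, uniformly in $j\le n$,
\[
\log\frac{m_j}{p_k\bar\Phi(w_j)}\le I_j+o\Big(\frac K{\log K}\Big),\qquad
I_j:=\ell(k)-\ell(j)+\frac j{k-j}\big(K-\ell(j)\big).
\]
Fix $\zeta\in(0,1/2)$ and choose $k$ in two cases.

If $\ell(j)\le(\frac12+\zeta)K$, take $k=2j$, so that $I_j=K+\ell(2j)-2\ell(j)$. As $j\to\infty$, we have $\ell(2j)-2\ell(j)\sim4\log2\cdot\ell(j)/\log\ell(j)$. Since $x/\log x$ is eventually increasing, uniformly over this case,
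\begin{equation}\label{eq:Ij}
I_j\le K+(2+4\zeta+o(1))\log2\,\frac K{\log K}.
\end{equation}

If $\ell(j)>(\frac12+\zeta)K$, take $k=j+\lceil(1-\zeta)j\rceil$. Here $j\to\infty$ uniformly, and $\ell(k)-\ell(j)=(1-\zeta+o(1))\ell(j)$. Therefore
\[
I_j\le(1-\zeta)\ell(j)+\frac{K-\ell(j)}{1-\zeta}+o(K)\le(1-\zeta^2+o(1))K.
\]
For the last step, the middle expression decreases in $\ell(j)$ and may be evaluated at $(\frac12+\zeta)K$. So \eqref{eq:Ij} holds in this case too.

Since $K/\log K\sim L/(2\log L)$, Lemma~\ref{lem:converse} yields
\[
\log C(\eps)\le-\frac L2+\Big(\frac12+2\zeta+o(1)\Big)\log2\,\frac L{\log L}.
\]
Letting $\zeta\downarrow0$ completes the proof of Theorem~\ref{thm:sqrt}.\qed

\subsection{Attaining the floor}\label{app:ex2}

Choose integers $N_1<N_2<\cdots$ recursively, and put
\[
\rho_m=N_m\log N_m,\qquad R_m=\rho_m^{N_m+1},\qquad L_m=N_mR_m.
\]
We require $\log N_1\ge\max(2,A^2)$ and $\log N_{m+1}\ge L_m^2$. Block $m$ consists of the atoms $\rho_m^i$ with masses $\eta e^{-iR_m}$, for $1\le i\le N_m$. The remaining mass, at least $1-\eta$, is placed at $A$. An atom $h$ of block $m$ has mass at most $e^{-\rho_mh}$, so all exponential moments are finite.

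Fix a large $m$, drop the subscript, and take $\eps=e^{-L}$. Every atom before this block is at most $\sqrt{\log N}$. Later blocks contribute at most $\sum_{m'>m}R_{m'}e^{-R_{m'}}\le e^{-L}$ to $\EE H$. Since $N\rho^N\le R$, it follows that $m_j\le2Re^{-iR}$ when $h_j=\rho^i$ and $1\le i\le N$.

Apply Lemma~\ref{lem:converse} with $h_{n+1}=\rho^N$ and all $v_j=L$. As $n\le N^2$, the first two terms total at most $(2R+N^2\EE H)\eps$. Take $h_{k_j}=\rho$ if $h_j$ precedes the block, and $h_{k_j}=\rho^{i+1}$ if $h_j=\rho^i$. In both cases,
\[
\frac{m_j}{p_{k_j}}=O(Re^R),\qquad \frac{h_j}{h_{k_j}}\le\frac1{N\sqrt{\log N}},\qquad h_{k_j}\le\frac R\rho.
\]
Hence $w_j^2=O(Lh_j/h_{k_j}+h_{k_j})=o(R)$, and the lemma gives
\[
C(\eps)\le\eps\,e^{(1+o(1))R}\qquad(m\to\infty).
\]
Finally, $\log L\sim N\log N$ and $\log\log L\sim\log N$. Thus $R=L/N\sim L\log\log L/\log L$, which completes the proof of Theorem~\ref{thm:floor}.\qed

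\section{Proofs for noisy decay}\label{app:noisy}

\subsection{The remaining evidence}

Given $\mathcal G_S$ with $U_S=u>0$, the remaining lifetime has the inverse Gaussian density
\[
\frac{u}{\nu\sqrt{2\pi h^3}}\,e^{-(u-h)^2/(2\nu^2h)},\qquad h>0.
\]
Its moment generating function is
\begin{equation}\label{eq:mgf}
t\mapsto\exp\big\{u(1-\sqrt{1-2t\nu^2})/\nu^2\big\},\qquad 2t\nu^2\le1.
\end{equation}
Suppose $Z$ has drift $\mu$. Put $a_\mu=\sqrt{\nu^{-2}+\mu^2}$ and $d=\sqrt{u^2+\nu^2y^2}$. Integrating over $h$ shows that $Z_H-Z_S$ has the normal inverse Gaussian density \cite{bn}
\begin{equation}\label{eq:nig}
f_u^\mu(y)=\frac{ua_\mu}{\pi d}\,K_1\Big(\frac{a_\mu d}\nu\Big)e^{u/\nu^2+\mu y}
=\Theta\,\frac{u}{\sqrt{2\pi}\,d^{3/2}}\exp\Big\{\frac u{\nu^2}+\mu y-\frac{a_\mu d}\nu\Big\}.
\end{equation}
Here $K_1$ is the modified Bessel function, and the second equality defines $\Theta$. We have $K_1(w)\ge\sqrt{\pi/(2w)}\,e^{-w}$, with ratio tending to one as $w\to\infty$. So $\Theta\ge1$ always, and $\Theta$ is bounded on $\{d\ge1\}$ for fixed $\nu$ and $\mu$.

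\subsection{Proof of Theorem~\ref{thm:noisy}}

Write $a=a_{1/2}$ and $f_u=f_u^{1/2}$. For small $\eps$, define $b$ and $g$ by
\[
g=b^{-3/2}e^{-(a-1/2)b},\qquad \eps=e^{-b}g^2=b^{-3}e^{-2ab}.
\]
Then $b\asymp L$. Since $\gamma_\nu=(a-1/2)/(2a)$, we have $g=\eps^{\gamma_\nu}b^{3\gamma_\nu-3/2}$. It suffices to prove $C_\nu(\eps)\asymp g$.

By \eqref{eq:nig}, $f_A(y)\asymp y^{-3/2}e^{-(a-1/2)y}$ as $y\to\infty$. With \eqref{eq:reflect}, this gives
\[
\Eone[U_{\tau_b};\tau_b<H]=G(\tau_b)\asymp g,\qquad \Eone(Z_H-b)_+^2\asymp g.
\]

\paragraph{Attaining rule.}
On $\{\tau_b<H\}$, we have $\Eone[Z_H-b\mid\mathcal G_{\tau_b}]=U_{\tau_b}/2$. Jensen's inequality gives
\[
\Eone[U_{\tau_b}^2;\tau_b<H]\le4\Eone(Z_H-b)_+^2\le\kappa\,G(\tau_b).
\]
So there is a constant $M$ such that paths with $U_{\tau_b}>M$ carry at most half of $G(\tau_b)$. Let $\tau=\tau_b$ if $\tau_b<H$ and $U_{\tau_b}\le M$, and $\tau=\infty$ otherwise. Then $G(\tau)\asymp g$.

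Since $f_u^{-1/2}(y)=f_u(-y)$, the null probability of reversal from $U_\tau=u\le M$ is $\int_{b-c}^\infty f_u(y)\,dy\le\kappa ug$. Changing measure at $\tau$ gives
\[
D(\tau)\le\kappa e^{-b}g\,G(\tau)=O(\eps).
\]
Lemma~\ref{lem:basic}(a) now yields $C_\nu(\eps)\ge\kappa g$.

\paragraph{Upper bound.}
Define $q(u)=\int(e^{c-b-y}-1)_+f_u(y)\,dy$. This function is nondecreasing. Indeed, $(e^{c-b-Z_s}-1)_+$ is a $\Pone$-submartingale, and the independent remaining lifetime increases stochastically with $u$.

Let $u\le b/a$ and $y=-w$ with $w\in[b-c+1,b-c+2]$. For large $b$,
\[
\frac{ad}\nu\le aw+\frac{au^2}{2\nu^2w}\le aw+\frac{2u}{3\nu^2},\qquad d=O(b).
\]
Restricting the integral to these $y$ gives $q(u)\ge\kappa u\,e^{u/(3\nu^2)}e^{-b}g$. At $u=b/a$, the factor $ue^{u/(3\nu^2)}$ exceeds $b^2$ for large $b$. By monotonicity,
\[
q(u)\ge\kappa u\,e^{-b}g=\kappa u\,\eps/g\qquad\text{for all }0<u\le b^2.
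\]

Let $\tau'$ be the first time $U$ reaches $b^2$. Then $G(\tau')\le b^2e^{-2(b^2-A)/\nu^2}=o(g)$. For a feasible rule, let $E=\{S<\tau_b\wedge\tau'\wedge H\}$. On $E$ we have $Z_S\le b$ and $U_S\le b^2$. Lemma~\ref{lem:basic}(b) gives $\Eone[q(U_S);E]\le\eps$, and hence $\Eone[U_S;E]=O(g)$. Therefore
\[
\Eone(H-S)\le G(\tau_b)+G(\tau')+\Eone[U_S;E]=O(g),
\]
uniformly over feasible rules.\qed

\subsection{Proof of Theorem~\ref{thm:cross}}

Work along a sequence with $\nu\le1$; constants below do not depend on $\nu$. Write $c_\nu$ for the cutoff and $\xi_s=Z_s-c_\nu$. Put $J(u,y)=(d-u)/\nu^2$, which increases with $|y|$. By \eqref{eq:nig} and \eqref{eq:mgf},
\begin{equation}\label{eq:Qbounds}
f_u^0(y)\ge\frac{u\,e^{-J(u,y)}}{\sqrt{2\pi}\,d^{3/2}},\qquad
\int_{-\infty}^{-y}f_u^0(x)\,dx\le e^{-J(u,y)}\quad(y>0).
\end{equation}
The second inequality is the Chernoff bound with parameter $y/d$. For $\theta>0$, define
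\[
y_\theta(u)=\sqrt{2u\theta L+\nu^2\theta^2L^2},\qquad
\sigma_\theta=\inf\{s\le H:\xi_s\ge y_\theta(U_s)\},
\]
with $\inf\emptyset=\infty$. Then $J(u,y_\theta(u))=\theta L$.

\paragraph{Changes of measure.}
By \eqref{eq:mgf}, $\EE e^{tH}\to e^{tA}$ for every $t$. The densities among $\Pzero$, $\Pone$ and $\QQ$ are lognormal given $H$, so each of their moments is eventually bounded. By H\"older's inequality, a bound $e^{-tL+o(L)}$ on the probability of an event in $\mathcal G_H$, with $t>0$ fixed, passes from any of the three laws to the others.

\paragraph{Gain of the crossing rule.}
We claim that
\begin{equation}\label{eq:crossgain}
L\,G(\sigma_\theta)\to\mathcal K(\theta r)/\theta.
\end{equation}
We adapt the coupling of \cite[Appendix E.3]{bonacorsi}. Under $\Pone$, use the same $(B,W)$ for all $\nu$. Then $H\to A$ almost surely, and $c_\nu\to c_0=-A/2+\sqrt A\,z_{1-\alpha}$. The variable $\xi=Z_A-c_0$ has law $N(\sqrt A\,z,A)$.

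Eventually $\xi_0<y_\theta(A)$, so on $\{\sigma_\theta<H\}$,
\[
2\theta L\,U_{\sigma_\theta}=\xi_{\sigma_\theta}^2-\nu^2\theta^2L^2,\qquad \xi_{\sigma_\theta}\ge\nu\theta L.
\]
The left side is at most $\sup_{s\le H}\xi_s^2$, which is bounded both almost surely and in mean square. Along any subsequence of crossings, $U_{\sigma_\theta}\to0$. Hence $\sigma_\theta=A+\nu W_{\sigma_\theta}-U_{\sigma_\theta}\to A$ and $\xi_{\sigma_\theta}\to\xi$.

If $\xi<\theta r$, there is therefore eventually no crossing. If $\xi>\theta r$, then eventually $\xi_H>y_\theta(0)$, and a crossing occurs before $H$. Thus
\[
2\theta L\,U_{\sigma_\theta}\mathbf 1_{\{\sigma_\theta<H\}}\to(\xi_+^2-\theta^2r^2)_+
\]
almost surely and in mean. This proves \eqref{eq:crossgain}.

\paragraph{Lower bound.}
Let $\theta>1$. By \eqref{eq:Qbounds}, $\QQ(\sigma_\theta<H,\ \xi_H\le0)\le e^{-\theta L}$. Changing measure gives $D(\sigma_\theta)=o(\eps)$. Lemma~\ref{lem:basic}(a) and \eqref{eq:crossgain} yield $\liminf LC_\nu(\eps)\ge\mathcal K(\theta r)/\theta$. Let $\theta\downarrow1$.

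\paragraph{Upper bound.}
Let $0<\theta<\theta_1<\theta_2<1$. For a feasible rule, put $E=\{S<\sigma_\theta\wedge H,\ U_S\ge L^{-2}\}$. Then
\begin{equation}\label{eq:split}
\Eone(H-S)\le G(\sigma_\theta)+L^{-2}+\Eone[H;E].
\end{equation}
On $E$, write $u=U_S$. The ratio $y_t(u)^2/t$ is nondecreasing in $t$. So both gaps $y_{\theta_1}(u)-y_\theta(u)$ and $y_{\theta_2}(u)-y_{\theta_1}(u)$ are at least $\kappa\sqrt{L(u+\nu^2L)}\ge\kappa L^{-1/2}$.

For large $L$, a remaining increment in $[-y_{\theta_2}(u),-y_{\theta_1}(u)]$ therefore forces $\xi_H\le-1/L$. On this interval $J\le\theta_2L$ and $d=u+\nu^2J\le u+\nu^2L$. By \eqref{eq:Qbounds}, its conditional $\QQ$-probability is at least
\[
\kappa\,\frac{u}{u+\nu^2L}\,e^{-\theta_2L}\ge\kappa L^{-3}e^{-\theta_2L}.
\]
Lemma~\ref{lem:basic}(b) gives $\Pone(S<H,\ \xi_H\le-1/L)\le L\eps$. This event thus has $\QQ$-probability at most $e^{-L+o(L)}$. It follows that $\QQ(E)$, and then $\Pone(E)$, is at most $e^{-(1-\theta_2)L+o(L)}$, uniformly over feasible rules.

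Cauchy--Schwarz gives $\Eone[H;E]=o(1/L)$. By \eqref{eq:split} and \eqref{eq:crossgain}, $\limsup LC_\nu(\eps)\le\mathcal K(\theta r)/\theta$. Let $\theta\uparrow1$.\qed

\section{Equivalent formulations}\label{app:conv}

\subsection{Proof of Proposition~\ref{prop:surplus}}

Keep the original clock and put $t=\sqrt{1+\eps}-1\sim\eps/2$. The null law is unchanged. The stronger alternative has density $\Lambda=e^{tB_H-t^2H/2}$ with respect to $\Pone$, and the reward becomes $(1+\eps)(H-S)$.

The total variation bound for a Gaussian shift gives $\Eone[|\Lambda-1|\mid H]\le t\sqrt H$. Since $\EE H^{3/2}<\infty$, the expected reward of every rule changes by $O(\eps)$, uniformly. Conditioning on $H$ and using dominated convergence, $(\Lambda-1)/t\to B_H$ in $\Pone$-mean. So the power of every rule changes by $\frac\eps2\Eone[B_H\delta]+o(\eps)$, again uniformly.

Consider rules of size at most $\alpha$ and $\Pone$-power at least $\pi_\alpha-O(\eps)$. These include the feasible rules of both problems. By \eqref{eq:deficit} and $\Pone(Z_H=c)=0$, they satisfy $\Pone(\delta\ne\delta^{\rm NP})\to0$ uniformly. Their power therefore changes by $\kappa_H\eps+o(\eps)$, where
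\[
\kappa_H=\tfrac12\Eone[B_H\delta^{\rm NP}]=\tfrac12\EE\Big[\sqrt H\,\varphi\Big(\frac{c-H/2}{\sqrt H}\Big)\Big]>0.
\]
For fixed $\zeta\in(0,1)$ and small $\eps$, we obtain
\[
C((1-\zeta)\kappa_H\eps)-O(\eps)\le\widetilde C(\eps)\le C((1+\zeta)\kappa_H\eps)+O(\eps).
\]
By concavity, the outer capacities lie within factors $1\pm\zeta$ of $C(\kappa_H\eps)$. Theorem~\ref{thm:floor}, whose proof does not use this proposition, gives $\eps=o(C(\kappa_H\eps))$. Let $\zeta\downarrow0$.\qed

\subsection{No deployment at death}

Let $H_n<H$ increase to $H$, and let $(S,\delta)$ be feasible at slack $\eps'<\eps$. At $S_n=S\wedge H_n$, deploy with probability $\Eone[\delta\mid\mathcal G_{S_n}]$. The power is unchanged. The reward is at least $\Eone[H-S;S<H_n]$, which tends to $\Eone(H-S)$. The size is $\Eone[e^{-Z_{S_n}}\delta]$, which tends to $\Ezero\delta$ because the martingale $e^{-Z_{s\wedge H}}$ is uniformly integrable.

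Cancelling deployment with a vanishing independent probability restores size $\alpha$, and keeps the power above $\pi_\alpha-\eps$ for large $n$. The capacity over rules that deploy strictly before $H$ is thus at least $C(\eps')$. The concave function $C$ is continuous on $(0,1)$, so this capacity equals $C(\eps)$.

\end{document}
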